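# Facility Location with Non-Poisson Demand, Location-Dependent Service, and Constraints on Waiting Time

Claude

*Autonomous unpublished manuscript*

We study how to locate and size identical congested facilities when the probability of a long wait is constrained. Baron, Berman, and Krass (2008) reduced this problem to a deterministic equitable location problem. Their reduction needs a monotonicity assumption, which they verified for Poisson arrivals and a common service distribution. We remove that assumption. Demand may include $n$ independent renewal streams, and service requirements may depend on the customer's location. We assume uniformly light tails, mean requirements bounded away from zero, and, for multiple servers with location-dependent service, a uniform density component. The equitable location problem for a reweighted demand then gives the optimal capacity up to an additive error $O(\min\{1,\sqrt{m+n}\,\ln^4(3+m)/m\})$, where $m$ is the smallest achievable work rate of the busiest facility. With multiple servers the reduction is exact unless the deterministic optimum lies within this error of an integer. For $n=O(m)$ the order of the error cannot be improved, apart from the logarithms.

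*Key words:* facility location; renewal demand; multiple-server queues; effective demand; service level

## 1. Introduction

The capacity a service facility needs depends on how many customers it attracts, but also on who they are and how they arrive. A clinic fed by scheduled referrals needs a smaller reserve than one that receives the same number of patients in bursts. A district with complex cases generates more work than its population suggests. Since locations determine which districts share a facility, these differences should influence where facilities are built.

Location models with congestion go back to Marianov and Serra (1998) and are surveyed by Berman and Krass (2002). Poisson demand is the standard assumption, including in the capacity planning models of Castillo et al. (2009) and Ahmadi-Javid et al. (2018). Our starting point is the Stochastic Capacity and Facility Location Problem (SCFLP) of Baron, Berman, and Krass (2008), henceforth BBK. Their Theorem 1 shows that, for a given number of facilities, optimal locations solve the Equitable Location Problem (ELP), which minimizes the largest arrival rate at a facility. For the ELP itself, see also Baron et al. (2007) and Berman et al. (2009).

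That theorem rests on BBK's Assumption 1: required capacity must be one increasing function of the arrival rate, shared by all facilities. BBK observe that this can fail for renewal arrivals, and they require demand concentrated at a point to be Poisson. The assumption also fails when service requirements vary with location.

We prove a decomposition without this assumption, under the regularity conditions of §2. The SCFLP again reduces to the ELP, now for an *effective demand* that adds a multiple of the variance of incoming work to its mean. The optimal value of this ELP is the optimal capacity, up to an error that is always bounded. The error vanishes as facilities grow, provided the number of renewal streams grows somewhat more slowly than the square of the load. The original ELP, in contrast, can waste any prescribed number of servers per facility.

Several ingredients come from queueing theory. Effective demand is a form of effective bandwidth (Kelly 1991). Its coefficient comes from the heavy-traffic approximation of Kingman (1962), which Köllerström (1974) extended to a fixed number of servers. Whitt (1985) identified the role of the number of superposed streams. In our problem the number of servers grows while spare capacity stays bounded, a regime that Atar (2012) analyzed for exponential service. Gamarnik and Goldberg (2013), Li and Goldberg (2017), and Hong (2025) bound many-server queues by systems whose servers never idle, and we use this idea too.

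These many-server results assume that service times do not depend on the customer. In our model successive requirements are dependent, so servers that never idle no longer form independent renewal processes. The main technical step, Proposition 2, is a two-sided comparison with a single fast server that holds despite this dependence. To our knowledge it is new in this setting.

The model is defined in §2, and the decomposition is presented in §3. Section 4 examines its accuracy, §5 gives extensions, and §6 concludes. Proofs are in the technical appendix.

## 2. SCFLP Model with General Demand

Customers are spread over a bounded region $P$ of a normed space. Demand has two independent parts:

- a Poisson process with finite spatial intensity $\Lambda_0(dx)$ per unit time;
- $n\ge0$ independent stationary renewal streams at points $z_1,\dots,z_n$.

The first part covers BBK's demand model, by their Theorem 2. Stream $i$ has rate $\lambda_i$. Its interarrival time divided by its mean is $U_i$, and $\sigma_i^2=\operatorname{Var}U_i$. Total demand is positive. A customer from $x$ has a service requirement $S_x$ with distribution $G_x$, drawn independently of everything else.

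The *work rate* and *variance rate* of $V\subset P$ are

$$m(V)=\int_V ES_x\,\Lambda_0(dx)+\sum_{z_i\in V}\lambda_i\,ES_{z_i},$$

$$v(V)=\int_V ES_x^2\,\Lambda_0(dx)+\sum_{z_i\in V}\lambda_i\left[\operatorname{Var}S_{z_i}+\sigma_i^2(ES_{z_i})^2\right].$$

A vector $\mathbf x$ of $M$ locations is *admissible* if it meets the separation and coverage constraints: facilities are at least $\varepsilon$ apart, and every point of $P$ is within distance $r$ of a facility. Customers use the closest facility, with a fixed rule for ties. This partitions $P$ into cells $V_1,\dots,V_M$.

All facilities have the same capacity $\mu$ and serve first come, first served. In the *single-server case* there is one server of speed $\mu$. In the *multiple-server case* there are $N=\mu$ servers of unit speed, so $\mu$ is an integer. The cost is $C_M+c_M\mu$ with $c_M>0$.

We merge the Poisson demand of a cell into one stream. The steady-state wait $W$ is defined as in Loynes (1962). Condition on an arrival from stream $i$ at time $0$, and write $P_i$ for the resulting law. Start the facility empty at time $-T$ and let $T\to\infty$. The wait of the tagged customer increases to $W$. Then $P(W>d)$ is the average of the $P_i(W>d)$, weighted by arrival rates.

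Fix $d>0$ and $\alpha\in(0,1)$. An admissible vector is *feasible with capacity* $\mu$ if every facility $j$ with positive demand satisfies

$$m(V_j)<\mu\qquad\text{and}\qquad P(W>d)\le\alpha. \tag{1}$$

SCFLP($M$) asks for the smallest capacity with which some vector is feasible.

Our regularity conditions involve one constant $\kappa\ge2$.

**Assumption A.** *For all $x$ and $i$, the variables $S_x$ and $U_i$ are positive, $ES_x\ge1/\kappa$, $Ee^{S_x/\kappa}\le2$, and $Ee^{U_i/\kappa}\le2$.*

**Assumption B** (multiple-server case only). *Either (B1) all $G_x$ are equal, or (B2) each $G_x$ dominates $1/\kappa$ times Lebesgue measure on some interval of length $1/\kappa$.*

Condition B1 is BBK's service model and allows deterministic service. The rates $\lambda_i$ are unrestricted. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$, $d$, and $\kappa$ and may change from line to line. We write

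$$\gamma=\frac{\ln(1/\alpha)}{d},\qquad \omega(\mu)=\min\left\{1,\ \frac{\sqrt{\mu+n}\,\ln^4(3+\mu)}{\mu}\right\}.$$

## 3. Decomposition of SCFLP

### 3.1. Effective Demand and the Equitable Location Problem

Suppose an admissible vector exists, since otherwise the problem is infeasible. First solve the ELP for the work rate:

$$m^*=\inf_{\mathbf x}\max_j m(V_j).$$

Then define the *effective demand* $w$ and solve a second ELP:

$$w(V)=m(V)+\frac{\gamma}{2m^*}\,v(V),\qquad w^*=\inf_{\mathbf x}\max_j w(V_j). \tag{2}$$

Both infima are over admissible vectors. Since $w$ is a measure on $P$, (2) is an ordinary ELP with different demand weights.

**Theorem 1.** *Let Assumption A hold, together with Assumption B in the multiple-server case. There are constants $C,C'$, depending only on $\alpha,d,\kappa$, such that the following hold with $\eta=C\omega(m^*)$.*

1. *If $\mathbf x$ is admissible and $\max_jw(V_j)\le w^*+\delta$, then $\mathbf x$ is feasible with every capacity $\mu\ge w^*+\delta+\eta$.*
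2. *No vector is feasible with a capacity $\mu\le w^*-\eta$.*
3. *If $m^*\ge1$ and $\mathbf x$ is feasible with a capacity $\mu\le w^*+\eta+1$, then $\max_jw(V_j)\le\mu+C'\omega(m^*)$.*

Part 3 is the converse direction: optimal vectors of the SCFLP are nearly optimal in (2). Parts 1 and 2 immediately give the following.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathbf x^*$ be optimal in (2).*

1. *In the single-server case, $\mathbf x^*$ is feasible with capacity $w^*+\eta$, which exceeds the optimum by at most $2\eta$.*
2. *In the multiple-server case, $\mathbf x^*$ is feasible with $\lceil w^*+\eta\rceil$ servers. If $\eta\le1/2$, this exceeds the optimum by at most one.*
3. *In the multiple-server case, if $(w^*-\eta,w^*+\eta)$ contains no integer, then $\mathbf x^*$ is exactly optimal and the optimal number of servers is $\lceil w^*\rceil$.*

The constants do not depend on $M$, on $n$, on the rates, or on the geometry. In BBK's setting, $w$ is proportional to the arrival rate, so (2) selects the same vectors as their ELP. There Theorem 1 adds a closed-form capacity with a two-sided guarantee, whereas BBK rely on a large-deviation approximation for general service.

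### 3.2. Determining the Service Capacity

Consider one facility whose cell has work rate $m>0$ and variance rate $v$. Theorem 1 follows from the next result, which shows that for a given capacity the service-level constraint is almost linear in demand.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a constant $C$ such that, for every capacity $\mu>m$ and every stream $i$ of the cell,*

$$m+\frac{\gamma v}{2\mu}\le\mu-C\omega(\mu)\ \Longrightarrow\ P_i(W>d)\le\alpha,$$

$$m+\frac{\gamma v}{2\mu}\ge\mu+C\omega(\mu)\ \Longrightarrow\ P_i(W>d)>\alpha .$$

Let $X(t)$ be the total requirement of the customers who arrive in $[-t,0)$, minus $\mu t$. Put

$$Z(T)=\sup_{0\le t\le T}X(t),\qquad Z=Z(\infty),\qquad H=\mu^5,\qquad \Delta=\sqrt{\mu+n}\,\ln^4\mu .$$

"Large $\mu$" means larger than a threshold that depends only on $\alpha,d,\kappa$ and the named constants.

#### 3.2.1. Single-Server Case

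Here $\mu W=Z$ by Lindley's recursion, so it suffices to estimate the tail of $Z$.

**Proposition 1.** *Let Assumption A hold and let $m<\mu$.*

1. *There is a constant $K$ such that, for large $\mu$ and any $n$, $\mu-m=K$ implies $P_i(Z>\mu d/2)\le\alpha/2$.*
2. *For every $C_0>0$ there are $C_1\ge1$ and $c_1\in(0,1/C_1]$ such that, for large $\mu$ with $\Delta\le c_1\mu$,*

$$m+\frac{\gamma v}{2\mu}\le\mu-\frac{C_1\Delta}{\mu}\ \Longrightarrow\ P_i(Z>\mu d-C_0\Delta)\le\alpha-\frac1\mu, \tag{3}$$

$$m+\frac{\gamma v}{2\mu}\ge\mu+\frac{C_1\Delta}{\mu}\ \Longrightarrow\ P_i\big(Z(H/2)>\mu d+C_0\Delta\big)\ge\alpha+\frac1\mu. \tag{4}$$

#### 3.2.2. Multiple-Server Case

The next result shows that $N$ unit servers produce almost the same wait as one server of speed $N$, on the same sample path.

**Proposition 2.** *Let Assumptions A and B hold. Let there be $N=\mu$ servers, with $\mu-C_*\le m<\mu$ for a constant $C_*$. There is $C_0$, independent of $n$, such that for large $\mu$ the following hold with $P_i$-probability at least $1-\mu^{-2}$:*

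1. $\mu W\ge Z(H/2)-C_0\sqrt\mu\,\ln^4\mu$.
2. *If $m\le\mu-\mu^{-1/2}$, then* $\mu W\le Z+C_0\sqrt\mu\,\ln^4\mu$.

## 4. Accuracy of the Decomposition

The proof of Theorem 1 applies to any family of partitions of $P$, including a single partition. We use this in the first example.

**Example 1 (Variability Cannot Be Ignored).** Let $P=[0,2]$, $M=2$, $r=2$, and $\varepsilon\le1$, with exponential requirements of mean one. Fix a positive integer $q$. Point $0$ carries a renewal stream of rate $L$ with gamma interarrival times and $\sigma^2=1+2(q+1)/\gamma$. Points $1$ and $2$ carry Poisson demand of rates $q$ and $L+1$.

BBK's ELP selects the partition $\{0,1\},\{2\}$, whose largest arrival rate is $L+q$. As $L\to\infty$, Theorem 1 shows that this partition needs capacity $L+2q+1+\gamma+o(1)$ in the single-server case. The partition $\{0\},\{1,2\}$ needs only $L+q+1+\gamma+o(1)$. In the multiple-server case these values are rounded up, so for large $L$ the original ELP wastes at least $q-1$ servers per facility.

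**Example 2 (The Order of the Error).** Take one $M/M/N$ facility with unit mean service and arrival rate $\lambda=N-\beta$, so that $w^*=\lambda+\gamma$. Erlang's formula gives

$$P(W>d)=e^{-\beta d}\left(1+\frac\beta N\sum_{j=1}^N\prod_{i=0}^{j-1}\frac{N-i}{\lambda}\right)^{-1}\le\frac{e^{-\beta d}}{1+\beta\lfloor\sqrt N\rfloor/(2N)},$$

because each product with $j\le\sqrt N$ is at least $1/2$. For $\beta=\gamma-c/\sqrt N$ with $c$ small and $N$ large, the right side is at most $\alpha$. Thus capacity $N=w^*-c/\sqrt N$ is feasible, and $\eta$ cannot be of smaller order than $(m^*)^{-1/2}$.

**Example 3 (The Number of Streams Matters).** Take one single-server facility with unit requirements and $n$ periodic streams, each of rate $m/n$. Then $v=0$ and $w^*=m$. Fix a large $m$ and let $\mu=m+\gamma/4$.

For Poisson arrivals of rate $m$, Theorem 2 gives $P(W>d)>\alpha$. Hence $P(Z(T)>\mu d)>\alpha$ for some finite $T$. As $n\to\infty$, the periodic arrivals in $[-T,0)$ converge in total variation to these Poisson arrivals, so $\mu$ is infeasible for large $n$. The error therefore cannot vanish uniformly in $n$.

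## 5. Extensions and Generalizations

*Other assignment rules.* Theorem 1 holds for networks, finite sets of candidate sites, and directed assignment, provided each renewal stream is sent to one facility. Only the family of partitions changes.

*Service levels for each stream.* Theorem 2 holds stream by stream. Hence Theorem 1 is unchanged if (1) is imposed on every stream separately.

*Nonidentical facilities.* Apply Theorem 1 to each cell with positive demand. In the single-server case, the smallest total capacity for a given partition is

$$m(P)+\frac\gamma2\sum_j\frac{v(V_j)}{m(V_j)}+O\Big(\sum_j\omega(m(V_j))\Big).$$

With multiple servers, rounding adds at most one server per facility. The location problem is again deterministic up to the stated error, although it is no longer an ELP.

## 6. Summary

Under light-tail and regularity conditions, the SCFLP decomposes without Poisson arrivals or a common service distribution. Facilities should balance effective demand, and the balanced value gives their capacity up to the error $\eta$.

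The result has three limitations. The constants are not explicit, so the guarantee is mainly informative for large facilities. We do not know whether Assumption B can be dropped. Finally, as in BBK, the ELP still has to be solved.

## Technical Appendix

Fix a facility and a tagged stream, and write $P$ for $P_i$. Read backward from time $0$, the tagged stream is an ordinary renewal process and the others are stationary. Almost surely no two arrivals coincide. We allow one auxiliary Poisson stream, so there are at most $n+2$ streams. All satisfy Assumption A. If $\lambda$ is their total rate, then $\lambda\le\kappa m$ and $v\le Cm$.

With $N$ unit servers, arrival times $a_k$, and requirements $S_k$, the service start times satisfy

$$b_k=\max\{a_k,\ N\text{th largest of }(b_j+S_j)_{j<k}\}, \tag{5}$$

where the second term is $-\infty$ if fewer than $N$ customers precede $k$. By induction, adding customers never shortens a wait. The same holds for one server of any speed.

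### A.1. Concentration of the Input

Give each customer an independent mark that includes its requirement and whose law depends only on its stream. For $I=[-t,-s)$, let $Y(I)$ be either the total requirement arriving in $I$, or the number of arrivals in $I$ with marks in a given set. Let $\bar Y(I)$ be its mean when all streams are stationary.

**Lemma 1.** *For $|\theta|\le c$, we have $Ee^{\theta(Y(I)-\bar Y(I))}\le Ce^{C\theta^2\bar Y(I)}$. Consequently, for $x\ge1$,*

$$P\Big(|Y(I)-\bar Y(I)|>C\big(\sqrt{\bar Y(I)\,x}+x\big)\Big)\le Ce^{-x}. \tag{6}$$

*Proof.* Consider one stream of rate $\nu$, in reversed time. Let $A(t)$ count its arrivals in $(0,t]$. Let $U_k$ be $\nu$ times the gap following the $k$th arrival, and let $\rho(t)$ be $\nu$ times the time from $t$ to the next arrival. Then

$$\sum_{k\le A(t)}U_k=\nu t+\rho(t)-\rho(0). \tag{7}$$

For a stationary stream, $\rho(t)$ has density $P(U>x)$. For an ordinary stream, the inequality of Lorden (1970) bounds the expected number of renewals in an interval of length $1/\nu$ by $1+EU^2$. Hence

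$$P(\rho(t)>x)\le(1+EU^2)\sum_{j\ge0}P(U>x+j).$$

In both cases $Ee^{c\rho(t)}\le C$.

For small $|\theta|$, define $\phi(\theta)$ by $Ee^{\theta-\phi(\theta)U}=1$. Inverting the cumulant function of $U$ gives, uniformly under Assumption A,

$$\phi(\theta)=\theta+\tfrac12\theta^2\operatorname{Var}U+O(|\theta|^3). \tag{8}$$

Reveal each gap at the arrival that starts it. Then $\prod_{k\le A(t)}e^{\theta-\phi(\theta)U_k}$ is a mean-one martingale. This is Wald's identity, which applies because $A(t)$ remains finite under the tilted law of the gaps.

Write $A(I)=A(t)-A(s)$ and $\phi=\phi(3\theta)$. The martingale at $3\theta$, identity (7), and Hölder's inequality give

$$Ee^{\theta A(I)-\phi\nu|I|/3}\le\big(Ee^{\phi\rho(t)}\,Ee^{-\phi\rho(s)}\big)^{1/3}.$$

The right side is at most $C$. For a stationary stream it is at most $e^{C\theta^2}$, since $\rho(s)$ and $\rho(t)$ have the same law. Thus

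$$Ee^{\theta A(I)}\le\exp\big(\theta\nu|I|+C\theta^2\nu|I|\big) \tag{9}$$

holds for a stationary stream with $\nu|I|\ge1$. With an extra factor $C$, it holds for an ordinary stream and every $I$.

For a stationary stream with $\nu|I|<1$, we have $P(A(I)\ge1)\le\nu|I|$. Given $A(I)\ge1$, the count has a bounded exponential moment, by the ordinary case. So $Ee^{\theta A(I)}\le1+\theta\nu|I|+C\theta^2\nu|I|$, and (9) holds again.

Let $Y$ be one customer's contribution and put $\theta'=\ln Ee^{\theta Y}$. For both kinds of contribution,

$$\theta EY\le\theta'\le\theta EY+C\theta^2EY,\qquad EY\le C.$$

Apply (9) at $\theta'$ and multiply over the streams, only one of which is ordinary. This proves the first claim, and Chernoff's bound gives (6). ∎

Put $\ell=30\kappa\ln\mu$ and $t_j=H(1+\mu^{-2})^j$. For $j\ge0$, *block $j$* is the interval $[-t_{j+1},-t_j)$, of length $t_j/\mu^2$.

**Lemma 2.** *For large $\mu>m$, the following hold with probability at least $1-C\mu^{-3}$.*

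*(a) At most $\mu^7$ customers arrive in $[-H,0)$, and all their requirements are at most $\ell$.*

*(b) The work arriving in any interval $I\subset[-H,0)$ differs from $m|I|$ by at most $C\sqrt{\mu(1+|I|)\ln\mu}$.*

*(c) If $m\le\mu-\mu^{-1/2}$, then $[-H,0)$ and every block receive work at most $\mu-\mu^{-1/2}/2$ times their length. Every requirement in block $j$ is at most $t_j/\mu^4$, and $X(t)<0$ for all $t\ge H$.*

*Proof.* Part (a) follows from (6) and $P(S>\ell)\le2\mu^{-30}$. For (b), apply (6) with $x=20\ln\mu$ to intervals whose endpoints lie on a grid of mesh $1/\mu$. Then bracket a general interval between two grid intervals.

In (c), the claim for $[-H,0)$ follows from (b). For block $j$, use (6) with $x=ct_j/\mu^4$ and the exponential tail of $S$. The failure probability is at most $Ct_je^{-ct_j/\mu^4}$. Since $t_j/\mu^4\ge\mu+j/\mu$, these probabilities sum to at most $e^{-c\mu}$. Finally, for $t_j\le t\le t_{j+1}$,

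$$X(t)\le(\mu-\mu^{-1/2}/2)\,t_{j+1}-\mu t_j<0.\qquad∎$$

### A.2. Proof of Proposition 1

*Part 1.* Let $\tilde X_k=X(kd/4)+Kkd/4$. Between grid points, $X$ exceeds its value at the next grid point by at most $\mu d/4$. So $Z>\mu d/2$ implies $\tilde X_k>(\mu+Kk)d/4$ for some $k\ge1$.

Lemma 1 gives $E(\tilde X_k-\tilde X_j)^4\le C\mu^2(k-j)^2$. We use a special case of Theorem 1 of Móricz (1976): if $E(Y_k-Y_j)^4\le B(k-j)^2$ for all $0\le j<k\le q$, then $E\max_{k\le q}(Y_k-Y_0)^4\le CBq^2$. Thus $E\max_{k\le q}\tilde X_k^4\le C\mu^2q^2$.

Let $q_0=\lceil\mu/K\rceil\le2\mu/K$. By Markov's inequality, the range $k\le q_0$ contributes probability at most $C/K^2$. The range $2^jq_0<k\le2^{j+1}q_0$ contributes at most $C4^{-j}/K^2$. These constants do not depend on $K$, so the total is at most $\alpha/2$ for a large $K$.

*Part 2.* We adapt the martingale argument of Kingman (1964). Let

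$$\beta=\frac{4\gamma(C_0+3)}{d}\cdot\frac\Delta\mu .$$

Take $c_1$ so small that $\beta\le\gamma/2$ and $C_0c_1<d$. We use $\theta=(\gamma+\beta)/\mu$ for (3) and $\theta=(\gamma-\beta)/\mu$ for (4). In both cases $\theta(C_0+3)\Delta\le\beta d/2$.

For stream $i$, with requirement $S_i$, put $\psi_i=\phi_i(\ln Ee^{\theta S_i})$, so that $0<\psi_i\le C\theta$. Define

$$L(t)=\sum_i\sum_{k\le A_i(t)}(\theta S_{ik}-\psi_iU_{ik}).$$

As in Lemma 1, $e^{L}$ is a product of independent mean-one martingales, and hence a martingale. By (7),

$$\theta X(t)=L(t)+\Phi t+\Gamma(t), \tag{10}$$

where $\Phi=\sum_i\lambda_i\psi_i-\theta\mu$ and $\Gamma(t)=\sum_i\psi_i(\rho_i(t)-\rho_i(0))$. By (8),

$$\frac\Phi\theta=m+\frac{\theta v}2-\mu+O(1/\mu)=m+\frac{\gamma v}{2\mu}-\mu+O(\beta+1/\mu).$$

Choose $C_1$ so that the error term is at most $C_1\Delta/(2\mu)$, and decrease $c_1$ so that $c_1\le1/C_1$. Then $\Phi\le0$ under the hypothesis of (3), and $\Phi\ge\theta C_1\Delta/(2\mu)$ under that of (4).

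For fixed $t$, $\Gamma(t)/\theta$ is a sum of at most $n+2$ independent, uniformly subexponential terms. All have mean zero except one, whose mean is bounded. Apply Bernstein's inequality on a grid of mesh $1/\mu$. Between grid points, use that $\Gamma(t)+t\sum_i\lambda_i\psi_i$ is nondecreasing. This gives $|\Gamma(t)|\le\theta\Delta$ on $[0,H]$ with probability at least $1-\mu^{-3}$. Let $\mathcal E$ be the intersection of this event with the event of Lemma 2.

Under the hypothesis of (3) we have $m\le\mu-\mu^{-1/2}$. On $\mathcal E$, therefore, $Z=Z(H)$ and $\theta Z\le\sup_tL(t)+\theta\Delta$. The maximal inequality for $e^L$ gives

$$P(Z>\mu d-C_0\Delta)\le e^{-\theta(\mu d-(C_0+1)\Delta)}+C\mu^{-3}\le\alpha e^{-\beta d/2}+C\mu^{-3}.$$

Since $\beta\ge c\mu^{-1/2}$, this proves (3).

For (4), let $y=\theta(\mu d+(C_0+2)\Delta)$, which is bounded. Let $\tau=\inf\{t:L(t)\ge y\}$. Optional stopping gives

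$$1=E[e^{L(\tau)};\tau\le H/2]+E[e^{L(H/2)};\tau>H/2].$$

On $\mathcal E$, (10) and Lemma 2(b) give

$$L(H/2)\le\theta\big(C\mu^3\sqrt{\ln\mu}-C_1\Delta\mu^4/4+\Delta\big)\le-\mu .$$

So the second term is at most $e^{-\mu}+Ce^y\mu^{-3}$.

The upward jump of $L$ at an arrival is at most $\theta$ times that customer's requirement. The expected sum of $e^{\theta S}\mathbf 1\{S>\ell\}$ over arrivals in $[-H,0)$ is at most $C\mu^6\mu^{-15}$. So the first term is at most $e^{y+\theta\ell}P(\tau\le H/2)+C\mu^{-3}$. Since $\ell\le\Delta$,

$$P(\tau\le H/2)\ge(1-C\mu^{-3})\,e^{-y-\theta\ell}\ge(1-C\mu^{-3})\,\alpha e^{\beta d/2}.$$

On $\mathcal E\cap\{\tau\le H/2\}$, (10) gives $Z(H/2)>\mu d+C_0\Delta$. This proves (4). ∎

### A.3. Proof of Proposition 2

Here constants may depend on $C_*$. Let $G$ be the rate-weighted mixture of the requirement distributions in the cell. Let $s=m/\lambda$ be its mean, let $\bar G=1-G$, and let $G_e$ be the distribution with density $\bar G/s$. Write $\mathcal U=\sum_{k\ge0}G^{*k}$ for the renewal measure.

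We first need a uniform version of a renewal theorem of Stone (1966).

**Lemma 3.** *Under A and B2, the signed measure $h=\mathcal U-s^{-1}\mathrm{Leb}$ on $[0,\infty)$ has total variation at most $C$.*

*Proof.* By Assumption A, the intervals in B2 lie in $[0,C]$. Each contains a cell of the grid of mesh $1/(2\kappa)$. By the pigeonhole principle, $G=G_1+G_2$, where $G_1$ is a uniform measure of mass $p\ge c$ on one such cell and $G_2\ge0$.

Use hats for Laplace transforms on $\operatorname{Re}z\ge0$. Since $\mathcal U*G_e=s^{-1}\mathrm{Leb}$,

$$h=\mathcal U*(\delta_0-G_e),\qquad \hat h=\frac{1-\hat G_e}{1-\hat G}\quad(\operatorname{Re}z>0).$$

This ratio and its derivative are bounded by $C$:

- For $|z|\le c$, divide numerator and denominator by $z$. The denominator becomes $s\hat G_e(z)$, of modulus at least $s/2$. The moment bounds control the remaining terms and their derivatives.
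- For $|z|\ge c$, the uniform component gives $|\hat G(z)|\le1-c'$ for a constant $c'>0$.

Also $|\hat G_1|+|\hat G_1'|\le C/(1+|z|)$. Let $g$ be the density of $G_1*h$. Plancherel's theorem on the line $\operatorname{Re}z=x>0$ gives

$$\int_0^\infty(1+t^2)e^{-2xt}g(t)^2\,dt\le C .$$

Letting $x\downarrow0$ and using the Cauchy–Schwarz inequality yields $\|g\|_1\le C$.

Finally, $h=\delta_0-G_e+G_1*h+G_2*h$. The variation $\|h\|_T$ on $[0,T]$ is finite and satisfies $\|h\|_T\le2+C+(1-p)\|h\|_T$. Hence $\|h\|_T\le C$ for all $T$. ∎

**The reference system.** Number the customers arriving in $[-H,0]$ as $1,\dots,J$, so that the tagged customer is $J$ and $a_J=0$. In the reference system, all of them are waiting at time $0$. The servers begin with dummy jobs of lengths $y_1,\dots,y_N$, drawn independently from $G_e$, and then serve the customers in order.

Let $u_k$ be the start time of customer $k$ in this system. Because $G_e$ is continuous, almost surely no two servers become free together. For $0\le t<u_J$, exactly $N$ jobs are in service. Let $R(t)$ be their total remaining work, and put $R_k=R(u_k-)$. Conservation of work gives $Nu_k+R_k=\sum_ly_l+\sum_{j<k}S_j$. Therefore

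$$N(a_k-u_k+u_J)=X(-a_k)+R_k-R_J. \tag{11}$$

We work on the event of Lemma 2, and also assume that

$$\max_ly_l\le\ell,\qquad \sup_t\big|\#\{l:y_l>t\}-N\bar G_e(t)\big|\le C\sqrt{N\ln N}. \tag{12}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality and the tail of $G_e$, (12) fails with probability at most $CN^{-3}$.

Customers who start within a time span $\ell$ in the reference system have total work at most $2N\ell$. By Lemma 2(b), every interval of length $3\ell$ in $[-H,0)$ receives more work than this. Hence, for $p\le q$,

$$u_q-u_p\le\ell\ \Rightarrow\ a_q-a_p<3\ell,\qquad\qquad u_q\le\ell\ \Rightarrow\ a_q<-H+3\ell. \tag{13}$$

**Lemma 4.** *Outside a further event of probability $CN^{-3}$, we have $\max_{j,k}|R_j-R_k|\le C\sqrt N\ln^4N$.*

*Proof under B1.* The requirements are i.i.d. and independent of the arrival times. Extend them to an infinite i.i.d. sequence. The server that receives a job is determined before that job's length is revealed, so the servers form $N$ independent stationary renewal processes. For each $t$, $R(t)$ is thus a sum of $N$ independent variables with law $G_e$.

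We have $u_J\le2H$ by Lemma 2(b). Apply Bernstein's inequality on a grid of mesh $1/N$ in $[0,2H]$, and use that $R(t)+Nt$ is nondecreasing. This keeps $R$ within $C\sqrt{N\ln N}$ of its constant mean.

*Proof under B2.* The proof has three steps. The first is the standard dyadic argument of discrepancy theory. The last uses a renewal equation, as Reed (2009) does for i.i.d. requirements.

*Step 1. Arrivals are evenly spread.* Give customer $k$ a rank $\xi_k$, drawn uniformly from $[G(S_k-),G(S_k)]$. Almost surely, $S_k>x$ if and only if $\xi_k>G(x)$. The points $(a_k,\xi_k)$ have stationary intensity $\lambda$ times area on $[-H,0)\times[0,1]$.

Choose $i_0$ with $\sqrt N\le2^{i_0}<2\sqrt N$. By (6), outside an event of probability $CN^{-3}$, every dyadic square of side $2^{-i}$ with $0\le i\le i_0$ has a count within $C2^{-i}\sqrt N\ln N$ of $\lambda$ times its area.

Consider a region $\{(a,\xi):a\in I,\ \xi>g(a)\}$, where $I$ is an interval of length at most $3\ell$ and $g$ is monotone with values in $[0,1]$. Its boundary meets at most $C\ell2^i$ dyadic squares of side $2^{-i}$. The region is therefore the union of:

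- at most $C\ell2^i$ maximal dyadic squares of side $2^{-i}$, for each $i\le i_0$;
- a remainder covered by $C\ell2^{i_0}$ squares of side $2^{-i_0}$, each with count and mean at most $C\ln N$.

Summing the errors, the count in every such region is $\lambda$ times its area, up to $\Delta_1=C\sqrt N\ln^3N$. This holds simultaneously for all $I$ and $g$, so they may depend on the sample path.

*Step 2. Jobs in service.* For $0\le t<u_J$ and $0\le x\le\ell$, let $Q(t,x)$ count the jobs, including dummies, that start by $t$ and finish after $t+x$. We claim that

$$Q(t,x)=N\bar G_e(t+x)+\sum_{u_k\le t}\bar G(t+x-u_k)+O(\Delta_1). \tag{14}$$

The dummies are covered by (12). Customers with $u_k\le t-\ell$ contribute nothing to the left side and at most $N^7\bar G(\ell)\le1$ to the right side.

By (13), the remaining customers are exactly those arriving in some interval $I$ of length less than $3\ell$. On $I$, define the nonincreasing step function $g$ that equals $G(t+x-u_k)$ from $a_k$ until the next arrival. By Step 1, these customers contribute $\lambda\int_I(1-g)+O(\Delta_1)$ to the left side. Their contribution to the right side is

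$$\sum_k(1-g(a_k))=\int_0^1\#\{k:g(a_k)<z\}\,dz .$$

Each set $\{a\in I:g(a)<z\}$ is an interval. So Step 1 shows that this contribution is also $\lambda\int_I(1-g)+O(\Delta_1)$, proving (14).

*Step 3. The renewal equation.* Put $f(t)=\#\{k:u_k\le t\}-Nt/s$. Since

$$\frac Ns\int_0^t\bar G(t+x-u)\,du=N\bar G_e(x)-N\bar G_e(t+x),$$

equation (14) becomes

$$Q(t,x)=N\bar G_e(x)+\int_{[0,t]}\bar G(t+x-u)\,df(u)+O(\Delta_1). \tag{15}$$

At $x=0$ we have $Q(t,0)=N$. Hence $\zeta=f-G*f$ satisfies $|\zeta|\le C\Delta_1$ on $[0,u_J)$, and $f=\mathcal U*\zeta$ there.

Now integrate (15) over $0\le x\le\ell$. The left side gives $R(t)$. Extending the integral of the main terms to infinity changes it by at most $CN^7e^{-\ell/\kappa}\le1$. Thus

$$R(t)=N\int_0^\infty\bar G_e(x)\,dx+s\,(f-G_e*f)(t)+O(\ell\Delta_1).$$

Finally, $f-G_e*f=h*\zeta$, which is $O(\Delta_1)$ by Lemma 3. So $R$ stays within $C\ell\Delta_1$ of a constant. ∎

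We now compare the reference system with the actual facility, started empty at any time $-T\le-H$. The bounds below do not depend on $T$, so they pass to the limit $W$.

**Lower bound.** Take $q$ with $a_q\ge-H/2$. By (13), $u_q>\ell$. Let $p$ be the first index with $u_p\ge u_q-\ell$, and put

$$D=\min_{p\le k\le q}(a_k-u_k).$$

We claim that $b_k\ge u_k+D$ for all $k\ge p$. For $p\le k\le q$ this follows from $b_k\ge a_k$.

For $k>q$, there are $N$ earlier jobs that finish at or after $u_k$ in the reference system. The dummies and the customers before $p$ finish before $u_q$, so these $N$ jobs have indices in $[p,k)$. By induction, they finish at or after $u_k+D$ in the actual facility. The claim follows from (5).

Thus $b_J\ge u_J+D$. By (13) and Lemma 2(b),

$$X(-a_k)\ge X(-a_q)-C\sqrt N\ln N\qquad(p\le k\le q).$$

Equation (11) and Lemma 4 now give $Nb_J\ge X(-a_q)-C\sqrt N\ln^4N$. Maximizing over $q$ proves part 1.

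**Upper bound.** Suppose $m\le N-N^{-1/2}$. We first dispose of the remote past by serving it in blocks, in the spirit of Baccelli and Foss (1995).

Suppose all older blocks are finished by time $-t_j$. After that time, while a customer of block $j$ waits, all servers work on block $j$. This is the list-scheduling argument of Graham (1966). By Lemma 2(c), block $j$ is therefore finished by

$$-t_j+\big(1-\tfrac12N^{-3/2}\big)\frac{t_j}{N^2}+\frac{t_j}{N^4}\le-t_{j-1}.$$

By induction from the oldest nonempty block, all customers who arrive before $-H$ leave by time $F=-H/(1+N^{-2})$. Also $u_J\le\ell+(1-\frac12N^{-3/2})H$, so $F+u_J<0$.

Put $D'=\max\{F,\ \max_k(a_k-u_k)\}$. We claim that $b_k\le u_k+D'$ for all $k$. Customers who arrived before $-H$ have left by $u_k+D'$. By induction, a customer $j$ with $1\le j<k$ can remain after that time only if $u_j+S_j>u_k$. There are at most $N-1$ such customers. Since also $a_k\le u_k+D'$, the claim follows from (5).

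Thus $b_J\le u_J+D'$. Since $F+u_J<0$, equation (11) and Lemma 4 give $Nb_J\le Z+C\sqrt N\ln^4N$. This proves part 2. The exceptional events have total probability at most $CN^{-3}\le N^{-2}$. ∎

### A.4. Proof of Theorem 2

Fix $C_v$ such that $\gamma v/2\le C_vm$ under Assumption A. Choose the remaining constants in this order:

1. $K$ from Proposition 1, and $C_*=K+C_v+1$;
2. $C_0$ from Proposition 2;
3. $C_1$ and $c_1$ from Proposition 1;
4. $\mu_1$ so large that both propositions apply for $\mu\ge\mu_1$, and also $C_0\sqrt\mu\ln^4\mu\le\mu d/2$ and $\mu^{-2}\le\alpha/2$.

*Case 1: $\mu\ge\mu_1$ and $\Delta\le c_1\mu$.* Taking $C\ge C_1$ ensures $C\omega(\mu)\ge C_1\Delta/\mu$.

For the first implication, add an independent Poisson stream, with one of the laws $G_x$, until the hypothesis of (3) holds with equality. This can only increase $W$. Now $\mu^{-1/2}\le\mu-m\le C_*$. So (3) gives $P_i(W>d)\le\alpha$, using $\mu W=Z$ for one server and Proposition 2 for multiple servers.

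For the second implication, the hypothesis forces $\mu-m\le C_v$. So (4) gives $P_i(W>d)>\alpha$ in the same way.

*Case 2: otherwise.* Here $\omega(\mu)\ge c$, so we may take $C$ with $C\omega(\mu)\ge\max\{K,\mu_1,C_v,1\}$. The hypothesis of the second implication cannot hold, because $m+\gamma v/(2\mu)<\mu+C_v$.

The hypothesis of the first implication forces $\mu\ge\mu_1$ and $\mu-m\ge K$, where we may assume $K\ge1$. Add a Poisson stream until $\mu-m=K$. Part 1 of Proposition 1, together with Proposition 2 for multiple servers, gives $P_i(W>d)\le\alpha/2+\mu^{-2}\le\alpha$. ∎

### A.5. Proof of Theorem 1

Since $v\le Cm$, we have $m^*\le w^*\le m^*+C$. Also $\omega(\mu)\le C\omega(m^*)$ whenever $\mu\ge m^*$.

For part 1, $\mu\ge m^*$, so every cell satisfies

$$m(V_j)+\frac{\gamma v(V_j)}{2\mu}\le w(V_j)\le\mu-\eta .$$

If the constant in $\eta$ is large enough, Theorem 2 shows that (1) holds.

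Next let $\mathbf x$ be feasible with capacity $\mu$. Then $\mu>m(V_j)$ for every $j$, so $\mu>m^*$. By Theorem 2,

$$m(V_j)+\frac{\gamma v(V_j)}{2\mu}\le\mu+C\omega(m^*).$$

The left side differs from $w(V_j)$ by $\gamma v(V_j)(\mu-m^*)/(2\mu m^*)$, and $v(V_j)\le C\mu$. Hence

$$\max_jw(V_j)\le\mu+C\omega(m^*)+C\,\frac{\mu-m^*}{m^*}. \tag{16}$$

Suppose $\mu\le w^*$, so that $\mu-m^*\le C$. If $m^*\ge1$, then $1/m^*\le\omega(m^*)$, and (16) gives $w^*\le\mu+C\omega(m^*)$. If $m^*<1$, the same inequality holds because $\omega(m^*)=1$ and $w^*\le m^*+C$. Choosing the constant in $\eta$ larger than this one proves part 2.

With $\eta$ now fixed, $\mu\le w^*+\eta+1$ again bounds $\mu-m^*$ by a constant. Part 3 then follows from (16). ∎
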